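\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\one}{\mathbf 1}
\newcommand{\seg}{\operatorname{seg}}
\setlist[enumerate]{topsep=3pt,itemsep=0pt}

\begin{document}

\title{How Many Commodities Can Wold's Axiom Bear?\\
Solvability, Continuity and the Problem of Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} Wold's axiom asks a complete and transitive preference to be order dense and to skip no indifference class along a curve. With finitely many commodities it implies continuity on the cube, the orthant and the whole space, for monotone and for convex preferences. This paper finds the exact number of commodities at which each of these implications fails in the product topology. For monotone preferences it is the first sequential cardinal on all three domains. For convex preferences it is $\aleph_0$ on the cube, the first real-valued measurable cardinal on the orthant, and the first measurable cardinal on the whole space. Thus, with a continuum of commodities, Wold's axiom implies continuity for convex preferences on the orthant if and only if Lebesgue measure has no countably additive extension to all sets. In every dimension, the axiom is equivalent to sequential continuity for monotone preferences on convex lattices and for convex preferences on open convex sets. We also identify the products of intervals on which it follows from monotonicity and the Archimedean axiom.

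\medskip
\noindent{\it JEL Classification Numbers:} C60, D01, D11

\noindent{\it 2020 Mathematics Subject Classification Numbers:} 91B08, 54C08, 03E55, 28A12

\noindent{\it Key Words:} Wold-continuity, solvability, sequential continuity, real-valued measurable cardinal

\tableofcontents
\newpage

\begin{quote}\small
Wold seems to have been the first to see the need of specifying assumptions under which the representation by a continuous utility function exists.

\hfill Arrow and Hahn (1971, p.~106)
\end{quote}

\section{Introduction}

A solvability axiom says that certain equations have solutions, and a continuity postulate says that certain sets are closed. Ghosh, Khan and Uyan{\i}k (2022), henceforth GKU, show that the two kinds of assumption agree for monotone, order dense preferences on the interior of suitable subsets of $\R^n$. They formulate the axioms, however, on subsets of $\R^I$ for an arbitrary set $I$ of commodities, and in that generality their ranking is incomplete. The axiom that stands immediately below continuity is that of Wold (1943): a curve that leads from a better bundle to a worse one must visit every indifference class in between. This paper asks how large $I$ can be before Wold's axiom stops implying continuity.

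One might expect the implication to end with finite $I$. For convex preferences on the cube $[0,1]^I$ it does. In the other standard cases it survives far longer, and it ends exactly when $I$ is large enough to carry a diffuse capacity, a diffuse probability, or a diffuse two-valued probability, defined on all of its subsets. Which of the three is relevant depends on the shape of the preference and of the choice set. Theorem~\ref{t:table} gives the answer in nine cases. Theorem~\ref{t:seq} identifies Wold's axiom with sequential continuity, for monotone preferences on convex lattices and for convex preferences on open convex sets. Theorem~\ref{t:dom} finds the thresholds for monotone preferences on more general choice sets. Theorem~\ref{t:box} treats the Archimedean axiom and the solvability axioms of conjoint measurement for monotone preferences on products of intervals. Along the way we settle the relationships left open in Remark~2 of GKU.

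The closest antecedents in the theory of choice are GKU and Uyan{\i}k and Khan (2022). Their derivations of continuity from Wold's axiom are finite dimensional, and their infinite dimensional equivalences concern postulates on straight lines. The recent extension to separately convex preferences in Ghosh, Khan and Uyan{\i}k (2026) also needs finite dimension to pass from solvability to continuity.

In mathematics, Mazur (1952) and Noble (1970) tied the continuity of sequentially continuous functions on products to large cardinals. The Mackey--Ulam theorem does the same for bounded linear maps on $\R^I$, and Uspenskij (2021) treats group homomorphisms. Once Theorem~\ref{t:seq} is known, the positive half of the first column of Theorem~\ref{t:table} can be deduced from the work of Mazur and Noble; our direct proof adapts Mazur's argument. What has to be added to this literature is of two kinds. First, Wold's axiom is only an intermediate value property, and Examples~\ref{e:cube} and~\ref{e:min} show that it need not yield sequential continuity, even for a concave utility. Second, the convex case on the orthant offers neither interior points nor monotonicity to work with. We handle it by proving that a form of monotonicity is already hidden in the hypotheses.

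Section 2 collects the definitions and Section 3 states the theorems. Section 4 gives four applications and Section 5 concludes. Proofs are in Appendix A and counterexamples in Appendix B. We work in ZFC.

\section{The Background}

\subsection{The Postulates of Continuity and Solvability}

Let $X$ be a nonempty convex subset of a Hausdorff topological vector space. Subsets of $\R^I$ always carry the product topology and the coordinatewise order. A {\it preference} on $X$ is a complete and transitive relation $\succsim$, with asymmetric part $\succ$ and symmetric part $\sim$. Its {\it sections} at $z$ are $A_\succsim(z)=\{x:x\succsim z\}$ and $A_\precsim(z)=\{x:x\precsim z\}$, and we put $A_\succ(z)=\{x:x\succ z\}$.

A preference is {\it continuous} if its sections are closed in $X$, and {\it sequentially continuous} if they are sequentially closed in $X$. It is {\it monotone} if $x\ge y$ implies $x\succsim y$. It is {\it convex} if every $A_\succsim(z)$ is convex, in which case every $A_\succ(z)$ is convex as well. It is {\it order dense} if $x\succ y$ implies $x\succ z\succ y$ for some $z$.

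A {\it path} is a continuous map from $[0,1]$ to $X$, and a {\it curve} is the image of an injective path. We write $\seg(x,y)$ for the closed segment joining $x$ and $y$.

\begin{definition}[Wold-continuity]
A preference is {\it Wold-continuous} if it is order dense and, whenever $x\succ z\succ y$, every curve in $X$ from $x$ to $y$ contains a point indifferent to $z$. It is {\it weakly Wold-continuous} if the same holds with $\seg(x,y)$ as the only curve.
\end{definition}

A preference is {\it Archimedean} if for all $x\succ y$ and all $z$ there are $s,t\in(0,1)$ with $(1-s)x+sz\succ y$ and $x\succ(1-t)y+tz$. It is {\it mixture-continuous} if its sections meet every segment in a closed set. A {\it coordinate line} of $X\subseteq\R^I$ is a nonempty intersection of $X$ with a line parallel to an axis. A preference is {\it separately continuous} if its sections meet every coordinate line in a closed set. It is {\it unrestrictedly solvable} if every coordinate line meets every indifference class, and {\it restrictedly solvable} if every coordinate line meets every class ranked between two of its points.

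We use four classes of convex sets $X\subseteq\R^I$.
\begin{enumerate}[(i)]
\item A {\it box} is a product $\prod_iX_i$ of nondegenerate intervals, bounded or not.
\item $X$ is {\it rectangular} if $x,y\in X$ and $x\wedge y\le v\le x\vee y$ imply $v\in X$. Boxes, the spaces $\ell^p(I)$ and their positive cones are rectangular.
\item $X$ is a {\it convex sublattice} if it is closed under $\vee$ and $\wedge$. Every rectangular set is one.
\item $X$ is {\it strongly order-bounded} if for each $x\in X$ there is $\varepsilon>0$ with $x\pm\varepsilon\one\in X$.
\end{enumerate}
Here $\one_A$ is the indicator of $A$, $\one=\one_I$ and $e_i=\one_{\{i\}}$. The vector equal to $y$ on $A$ and to $x$ elsewhere is denoted by $y_Ax$.

For a monotone, order dense preference on a strongly order-bounded convex set, Theorems 1 and 4 of GKU give
\begin{equation}\label{chain}
\text{continuous}\Rightarrow\text{Wold-continuous}\Rightarrow\text{Archimedean}\Rightarrow\text{restrictedly solvable}.
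\end{equation}
In that setting the third property is equivalent to mixture-continuity and to weak Wold-continuity, and the fourth to separate continuity.

\subsection{The Problem of Measure}

\begin{definition}[Diffuse capacity]
A {\it diffuse capacity} on a set $J$ is a function $\nu:2^J\to[0,1]$ that is monotone under inclusion, vanishes on finite sets, has $\nu(J)=1$, and satisfies $\nu(A_n)\to\nu(A)$ for every sequence $A_n\uparrow A$ or $A_n\downarrow A$. It is a {\it diffuse probability} if it is countably additive.
\end{definition}

Let $\kappa_c$, $\kappa_r$ and $\kappa_m$ be the least cardinalities of sets that carry, respectively, a diffuse capacity, a diffuse probability, and a diffuse probability with values in $\{0,1\}$. If there is no such set, the symbol is read as larger than every cardinal. Each kind of set function extends to a superset by $A\mapsto\nu(A\cap J)$. So $I$ carries one exactly when $|I|$ is at least the corresponding cardinal. Clearly $\kappa_c\le\kappa_r\le\kappa_m$.

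The cardinals $\kappa_r$ and $\kappa_m$ are the first {\it real-valued measurable} and the first {\it measurable} cardinal. By Balcar and Hu\v sek (2001), $\kappa_c$ is the first {\it sequential} cardinal, the least $|J|$ for which $\{0,1\}^J$ admits a sequentially continuous real function that is not continuous. Our proofs use only the definitions above. To interpret the results we need the following facts; see Fremlin (2009) for the last two.
\begin{enumerate}[(F1)]
\item $\kappa_c$ is at least the first weakly inaccessible cardinal. In particular $\kappa_c>\aleph_1$ (Mazur, 1952).
\item $\kappa_m>2^{\aleph_0}$. Moreover, $\kappa_r\le2^{\aleph_0}$ if and only if Lebesgue measure has a countably additive extension to all subsets of $[0,1]$ (Ulam, 1930).
\item If a measurable cardinal is consistent with ZFC, so is $\kappa_r\le2^{\aleph_0}$ (Solovay, 1971).
\end{enumerate}

\section{Main Results}

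The first theorem answers the question in the title.

\begin{theorem}\label{t:table}
Fix a choice set and a class of preferences in the table below. Every Wold-continuous preference of that class on that set is continuous if and only if $|I|$ is strictly smaller than the corresponding entry.
\begin{center}\upshape
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|ccc}
 & monotone & convex & monotone and convex\\ \hline
cube $[0,1]^I$ & $\kappa_c$ & $\aleph_0$ & $\kappa_r$\\
orthant $\R_+^I$ & $\kappa_c$ & $\kappa_r$ & $\kappa_r$\\
whole space $\R^I$ & $\kappa_c$ & $\kappa_m$ & $\kappa_m$
\end{tabular}
\end{center}
\end{theorem}

No utility representation is assumed. The last two columns agree on the unbounded domains for the following reason. When $|I|<\kappa_m$, the upper section of a convex Wold-continuous preference at a non-maximal bundle is automatically increasing in all but finitely many commodities (Lemma~\ref{l:hidden}).

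The next result does not depend on the dimension. By a topological vector lattice we mean a Hausdorff topological vector space that is a vector lattice with continuous lattice operations, such as $\R^I$ or a Banach lattice.

\begin{theorem}\label{t:seq}
Let $\succsim$ be a preference on $X$, and suppose that either
\begin{enumerate}[\upshape(a)]
\item $\succsim$ is monotone and $X$ is a convex sublattice of a topological vector lattice, or
\item $\succsim$ is convex and $X$ is an open convex subset of a Hausdorff topological vector space.
\end{enumerate}
Then $\succsim$ is Wold-continuous if and only if it is sequentially continuous. If $X$ is also metrizable, Wold-continuity is equivalent to continuity.
\end{theorem}

Part (a) covers the positive cone of every Banach lattice, whether or not it has interior points. Part (b) needs neither local convexity nor completeness of the space. A discontinuous linear functional shows that the postulates on straight lines do not imply continuity of a convex preference in infinite dimensions. Wold's axiom does, on every open convex subset of a metrizable space.

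For monotone preferences we can describe much more general choice sets.

\begin{theorem}\label{t:dom}
Let $I$ be any set.
\begin{enumerate}[\upshape(a)]
\item Let $X\subseteq\R^I$ be rectangular. Every monotone Wold-continuous preference on $X$ is continuous if and only if any two points of $X$ differ in fewer than $\kappa_c$ coordinates.
\item Let $X\subseteq\R_+^I$ be rectangular. Every monotone, convex, Wold-continuous preference on $X$ is continuous if and only if any two points of $X$ differ in fewer than $\kappa_r$ coordinates.
\item Every monotone Wold-continuous preference on every convex sublattice of $\R^I$ is continuous if and only if $I$ is countable.
\item Every monotone Wold-continuous preference on every strongly order-bounded convex subset of $\R^I$ is continuous if and only if $I$ is finite.
\end{enumerate}
The counterexamples in {\upshape(c)} and {\upshape(d)} can be chosen convex, with closed domains.
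\end{theorem}

We turn finally to the other postulates in GKU's ranking.

\begin{theorem}\label{t:box}
Let $X=\prod_{i\in I}X_i$ be a box.
\begin{enumerate}[\upshape(a)]
\item Every monotone Archimedean preference on $X$ is Wold-continuous if and only if $X_i=\R$ for all but finitely many $i$. The same holds with ``mixture-continuous'' or ``weakly Wold-continuous'' in place of ``Archimedean.''
\item If $I$ is infinite, some monotone, order dense, separately continuous and restrictedly solvable preference on $X$ is not Archimedean.
\item If $I$ is infinite, the only monotone and unrestrictedly solvable preference on $X$ is total indifference.
\end{enumerate}
\end{theorem}

Together with Theorem~\ref{t:table}, part (a) shows that monotonicity and the Archimedean axiom imply continuity on $\R^I$ exactly when $|I|<\kappa_c$.\footnote{For countable $I$ this is akin to known automatic continuity results in Fr\'echet lattices; see Drapeau and Jamneshan (2016, Proposition A.4). Those arguments use a complete metric. Our proof uses instead a rescaling of coordinates similar to one in Kriegl and Michor (1997, 4.27).}

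\begin{remark}
None of the arrows in \eqref{chain} can be reversed under the hypotheses of GKU's Theorem 4, even for countable $I$. For the first, see Theorem~\ref{t:dom}(d). For the third, apply Theorem~\ref{t:box}(b) to $\R^\N$. For the second, take GKU's utility $\inf_ix_i$ on the domain $\ell^\infty\subseteq\R^\N$. It is continuous on segments, but the sequence $-e_n\to0$ and Theorem~\ref{t:seq}(a) show that its preference is not Wold-continuous.
\end{remark}

\section{Some Applications}

\subsection{Wold's (1943) representation theorem}

Wold's theorem provides a continuous utility for a monotone Wold-continuous preference on $\R^n_+$. The utility exists in every dimension. Only its continuity is at stake.

\begin{proposition}\label{p:wold}
Every monotone Wold-continuous preference on a box has a sequentially continuous utility. All such preferences on a given box in $\R^I$ have continuous utilities if and only if $|I|<\kappa_c$.
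\end{proposition}

\subsection{Ulam's (1930) problem and a continuum of commodities}

Let commodities be indexed by dates or locations in $[0,1]$. Theorem~\ref{t:table} and (F1)--(F3) give the following at once.

\begin{proposition}
Let $I=[0,1]$.
\begin{enumerate}[\upshape(a)]
\item Every convex Wold-continuous preference on $\R^I$ is continuous.
\item Every convex Wold-continuous preference on $\R_+^I$ is continuous if and only if Lebesgue measure has no countably additive extension to all subsets of $[0,1]$.
\item Under the continuum hypothesis, every monotone Wold-continuous preference on $\R_+^I$ is continuous. If such an extension exists, this is false.
\end{enumerate}
If a measurable cardinal is consistent with ZFC, then ZFC does not decide whether Wold-continuity implies continuity on $\R_+^I$, either for convex or for monotone preferences.
\end{proposition}

\subsection{Villegas' (1964) route to countable additivity}

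Countable additivity of beliefs is usually derived from a monotone continuity axiom, following Villegas (1964). It can also be expressed as solvability.

\begin{proposition}\label{p:ca}
Let $P$ be a finitely additive probability on a $\sigma$-algebra of subsets of $\Omega$. Rank the measurable acts in $[0,1]^\Omega$ by $\int x\,dP$. This preference is always weakly Wold-continuous. It is Wold-continuous if and only if $P$ is countably additive.
\end{proposition}

\subsection{Diamond's (1965) conflict between continuity and equity}

Read $I$ as a population. A preference is {\it finitely anonymous} if each vector is indifferent to those obtained by permuting finitely many of its coordinates. The conflict between such equal treatment and continuity goes back to Diamond (1965). On the orthant and under convexity, replacing continuity by Wold's axiom removes the conflict exactly for very large populations.

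\begin{proposition}\label{p:anon}
Let $I$ be infinite. There is a convex, Wold-continuous, finitely anonymous preference on $\R_+^I$ other than total indifference if and only if $|I|\ge\kappa_r$.
\end{proposition}

\section{Concluding Remark}

The results separate two ways in which solvability along curves can fall short of continuity. One is geometric. The choice set may leave no room to join the terms of a convergent sequence without changing the level of preference, and this can happen with countably many commodities. The other is that sequences may not detect the topology. For monotone preferences on rectangular sets the first obstacle is absent, and the second appears only at a large cardinal. We have assumed completeness and transitivity throughout, and do not know how much of the picture remains without them.

\appendix

\section{Proofs of the Results}

We prove Theorems \ref{t:seq}, \ref{t:dom}, \ref{t:table} and \ref{t:box} in that order, and then the propositions.

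\subsection{Curves and sequences}

\begin{lemma}\label{l:basic}
Every sequentially continuous preference is Wold-continuous. Every Wold-continuous preference has the following properties.
\begin{enumerate}[\upshape(a)]
\item It is Archimedean.
\item Suppose $v^n\to x$ in $X$ and a section contains $\seg(v^n,v^{n+1})$ for all $n$. Then that section contains $x$. In particular, convex sections are sequentially closed.
\item Its restriction to a convex subset $S$ is Wold-continuous. If the restriction is continuous, then the sections at every $z\in X$ meet $S$ in relatively closed sets.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\succsim$ be sequentially continuous and let $p$ be a path from $x$ to $y$, where $x\succ y$. Preimages of sections under $p$ are closed. If nothing were ranked strictly between $x$ and $y$, the preimages of $A_\succsim(x)$ and $A_\precsim(y)$ would disconnect $[0,1]$. If $x\succ z\succ y$, the preimages of the two sections at $z$ are nonempty and cover $[0,1]$, so they intersect. This proves the first assertion. Now let $\succsim$ be Wold-continuous.

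(a) Let $x\succ y$ and put $v=(x+z)/2$. If $v\succ y$, take $s=1/2$. Otherwise choose $w$ with $x\succ w\succ y\succsim v$. Some point of $\seg(x,v)$ other than $x$ is indifferent to $w$, and it supplies $s$. The other half is symmetric.

(b) Put $p(0)=x$ and $p(1/n)=v^n$, and let $p$ be affine on each $[1/(n+1),1/n]$. If $W$ is a balanced neighborhood of $0$, then $\seg(v^n,v^{n+1})\subseteq x+W+W$ for large $n$. Hence $p$ is a path. Its image is a Hausdorff continuous image of $[0,1]$, so it is arcwise connected (Willard, 1970, Section 31). Suppose the section is $A_\succsim(z)$ and $z\succ x$. Choose $w$ with $z\succ w\succ x$. A curve from $v^1$ to $x$ within the image of $p$ misses the class of $w$, a contradiction. Lower sections are symmetric.

(c) If $z\in X$ is ranked strictly between two points of $S$, the segment joining them contains a point indifferent to $z$. So the restriction is order dense, and therefore Wold-continuous. The same observation shows that either $z$ is indifferent to a point of $S$, or all of $S$ is ranked strictly on one side of $z$. The last assertion follows.
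\end{proof}

Passing a curve through a convergent sequence is a familiar device; see Rosenthal (1955). The difficulty here is that the curve must stay inside a section.

\begin{proof}[Proof of Theorem \ref{t:seq}]
By Lemma~\ref{l:basic}, we need only show that a Wold-continuous preference is sequentially continuous.

(a) Let $x^n\to x$ with $x^n\succsim z$. The sequence
\[
x^1,\ x^1\vee x^2,\ x^2,\ x^2\vee x^3,\ x^3,\ \dots
\]
converges to $x$. Each point on a segment between consecutive terms dominates some $x^n$, and so lies in $A_\succsim(z)$. By Lemma~\ref{l:basic}(b), $x\succsim z$. For lower sections use $\wedge$.

(b) Upper sections are convex, hence sequentially closed. Suppose that $x^n\to x$ and $x^n\precsim z\prec x$. Translate so that $x=0$. Since $X$ is open, we may assume that $\pm3x^n\in X$ for all $n$. The convex set $C=A_\succ(z)$ contains $0$ and none of the $x^n$.

We claim that for any $a,b\notin C$, at least one of
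\[
\seg(3a,3b),\qquad\seg(3a,-3b),\qquad\seg(-3a,3b)
\]
misses $C$. Suppose all three meet $C$. After exchanging $a$ and $b$ if necessary, $C$ contains points
\[
p=(3-\alpha)a+\alpha b,\qquad q=(3-\beta)a-\beta b,\qquad 0\le\alpha\le\tfrac32,\quad 0\le\beta\le3 .
\]
If $\alpha=0$, then $3a\in C$. Otherwise $C$ contains
\[
\frac{\beta p+\alpha q}{\alpha+\beta}=\Big(3-\frac{2\alpha\beta}{\alpha+\beta}\Big)a ,
\]
and the bounds on $\alpha,\beta$ give $\alpha\beta/(\alpha+\beta)\le1$. In both cases $sa\in C$ for some $s\ge1$. As $0\in C$, we get $a\in C$. This contradiction proves the claim.

Color each pair $k<l$ by the first of the three segments that misses $C$ when $a=x^k$ and $b=x^l$. By Ramsey's theorem we may pass to a subsequence on which all pairs have the same color. For the first color put $v^n=3x^n$. For the second, let $(v^n)$ be
\[
3x^1,\ -3x^3,\ 3x^2,\ -3x^4,\ 3x^3,\ -3x^5,\ \dots ,
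\]
in which each term with a minus sign has a larger index than both its neighbors. For the third, take the negative of this sequence. In every case $v^n\to0$ and $\seg(v^n,v^{n+1})\subseteq X\setminus C=A_\precsim(z)$. Lemma~\ref{l:basic}(b) gives $0\precsim z$, a contradiction.
\end{proof}

\subsection{Monotone preferences}

We use the following result of Debreu (1954, 1964). Suppose there is a countable set $Q$ such that $x\succ y$ implies $x\succ q\succ y$ for some $q\in Q$. Then $\succsim$ has a utility that is continuous in the {\it order topology}, the topology generated by the complements of the sections.

\begin{lemma}\label{l:util}
A monotone, sequentially continuous preference on a box has a utility that is continuous in the order topology. This utility is sequentially continuous, and it is continuous if the preference is.
\end{lemma}

\begin{proof}
Choose $a^n\le b^n$ in $X$ such that the intervals $[a^n_i,b^n_i]$ increase to $X_i$ for each $i$. Let $Q$ consist of the points $(1-t)a^n+tb^n$ with $t\in[0,1]$ rational. Given $x\succ y$, choose $w$ with $x\succ w\succ y$. Since $x\wedge b^n\to x$ and $y\vee a^n\to y$, for large $n$ we have
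\[
b^n\succsim x\wedge b^n\succ w\succ y\vee a^n\succsim a^n .
\]
By Wold-continuity, the relatively open set of $t\in[0,1]$ with $x\succ(1-t)a^n+tb^n\succ y$ is nonempty. It contains a rational, so Debreu's result applies. Sequential continuity of $\succsim$ means that convergent sequences converge in the order topology, and continuity means the same for nets. This gives the second sentence.
\end{proof}

The set functions enter through the next lemma. In the quasiconcave case we separate convex sets and then take the countably additive part of Yosida and Hewitt (1952). Related links between continuity and countable additivity appear in Schmeidler (1972) and Chateauneuf et al.\ (2005).

\begin{lemma}\label{l:finite}
Let $u:[0,1]^J\to\R$ be monotone and sequentially continuous. Suppose that $|J|<\kappa_c$, or that $u$ is quasiconcave and $|J|<\kappa_r$. Then, with $F$ ranging over the finite subsets of $J$,
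\[
\sup_Fu(\one_F)=u(\one)\qquad\text{and}\qquad\inf_Fu(\one_{J\setminus F})=u(0).
\]
\end{lemma}

\begin{proof}
Call the supremum $\alpha$ and the infimum $\beta$. Sequential continuity gives
\begin{equation}\label{ctble}
u(\one_C)\le\alpha\quad\text{and}\quad u(\one_{J\setminus C})\ge\beta\qquad\text{for every countable }C\subseteq J.
\end{equation}
So we may assume that $J$ is uncountable.

Suppose $\alpha<u(\one)$. The union $C_0$ of a maximizing sequence of finite sets has $u(\one_{C_0})=\alpha$. By \eqref{ctble},
\[
\nu(A)=\frac{u(\one_{A\cup C_0})-\alpha}{u(\one)-\alpha}
\]
is a diffuse capacity on $J$. If $\beta>u(0)$, apply the same argument to $f\mapsto-u(\one-f)$. This proves the lemma when $|J|<\kappa_c$.

Now let $u$ be quasiconcave, and suppose one of the two equalities fails. We construct a diffuse probability on $J$. First we choose numbers $c$ and $\varepsilon\in(0,1]$ and a set $L\subseteq\ell^\infty(J)$.

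{\it Case A: $\alpha<u(\one)$.} Choose $c\in(\alpha,u(\one))$. There is $\varepsilon$ such that $u(\one_C\vee\varepsilon\one)\le c$ for all countable $C$. Otherwise, take a counterexample $C_n$ for each $\varepsilon=1/n$ and put $C=\bigcup_nC_n$. Then $u(\one_C\vee\frac1n\one)>c$ for all $n$, so $u(\one_C)\ge c$, contrary to \eqref{ctble}. Let $L$ be the set of $f$ such that $\sup_{J\setminus C}f<\varepsilon$ for some countable $C$.

{\it Case B: $\beta>u(0)$.} Choose $c\in(u(0),\beta)$, and then $\varepsilon$ with $u(\varepsilon\one)\le c$. Let $L$ be the set of $f$ with $\sup_Jf<\varepsilon$.

In both cases $L$ is convex and open in the supremum norm. By monotonicity it is disjoint from the convex set $K=\{f\in[0,1]^J:u(f)>c\}$, which contains $\one$. The Hahn--Banach theorem gives a nonzero norm-continuous linear functional $m$ with $\sup_Lm\le\inf_Km$. Since $L$ contains the negative cone, $m$ is positive, and we may take $m(\one)=1$. Since $\delta\one\in L$ for $\delta<\varepsilon$, we have $m\ge\varepsilon$ on $K$. Write $m(A)=m(\one_A)$ and define
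\[
\mu(A)=\inf\Big\{\sum_nm(A_n):(A_n)\text{ is a countable partition of }A\Big\}\le m(A).
\]
This set function is countably additive. Indeed, let $(B_k)$ partition $A$. Combining partitions of the $B_k$ gives $\mu(A)\le\sum_k\mu(B_k)$. Conversely, every partition $(A_n)$ of $A$ satisfies $\sum_nm(A_n)\ge\sum_k\sum_nm(A_n\cap B_k)\ge\sum_k\mu(B_k)$.

Suppose $\one_A\in K$ and $(A_n)$ partitions $A$. By sequential continuity, the indicator of $A_1\cup\dots\cup A_n$ lies in $K$ for large $n$. Hence
\begin{equation}\label{mass}
\one_A\in K\quad\Longrightarrow\quad\mu(A)\ge\varepsilon .
\end{equation}
Let $C$ be the countable set of points with positive $\mu$-mass. In Case A, $L$ contains every multiple of every $e_j$, so $m(\{j\})=0$ and $C$ is empty. In Case B, \eqref{ctble} gives $u(\one_{J\setminus C})>c$. Either way $\one_{J\setminus C}\in K$. By \eqref{mass}, $A\mapsto\mu(A\setminus C)/\mu(J\setminus C)$ is a diffuse probability, contrary to $|J|<\kappa_r$.
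\end{proof}

\begin{proof}[Proof of Theorem \ref{t:dom}]
{\it Sufficiency in} (a) {\it and} (b). The preference is sequentially continuous by Theorem~\ref{t:seq}(a). Let $a,b,w\in X$ with $a\le b$ and $a\prec w\prec b$. The order interval from $a$ to $b$ lies in $X$. Coordinatewise rescaling identifies it with $[0,1]^J$, where $J=\{i:a_i<b_i\}$, and it contains a point indifferent to $w$. Lemma~\ref{l:util} gives a utility on this cube, which is quasiconcave in case (b). By Lemma~\ref{l:finite} and monotonicity,
\begin{equation}\label{approx}
b_Fa\succ w\succ a_Fb\qquad\text{for all sufficiently large finite }F\subseteq I .
\end{equation}

Suppose that some $x\prec z$ lies in the closure of $A_\succsim(z)$, and fix $w$ with $x\prec w\prec z$. Put $F_1=\emptyset$. Given a finite set $F_n$, choose $y^n\succsim z$ with $|y^n_i-x_i|<1/n$ for $i\in F_n$. Replacing $y^n$ by $y^n\vee x$, we may assume $y^n\ge x$. By \eqref{approx} there is a finite $F_{n+1}\supseteq F_n$ such that $v^n=(y^n)_{F_{n+1}}x\succ w$. If $i\in\bigcup_nF_n$, then $v^n_i\to x_i$. Otherwise $v^n_i=x_i$ for all $n$. So $v^n\to x$, and $x\succsim w$, a contradiction. Thus upper sections are closed. For lower sections use $y^n\wedge x$ and the other half of \eqref{approx}.

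{\it Necessity in} (a). Suppose $a,b\in X$ differ exactly on a set $J$ that carries a diffuse capacity $\nu$. Passing to their meet and join, assume $a\le b$. Define $T:X\to[0,1]^J$ by
\begin{equation}\label{clip}
T(x)_j=\min\Big\{1,\Big(\frac{x_j-a_j}{b_j-a_j}\Big)^+\Big\}.
\end{equation}
Consider the Choquet integral
\[
U(f)=\int_0^1\nu(\{f>t\})\,dt=\int_0^1\nu(\{f\ge t\})\,dt .
\]
It is monotone. The first expression shows that it is continuous along increasing sequences, and the second that it is continuous along decreasing ones. As $\inf_{k\ge n}f_k\le f_n\le\sup_{k\ge n}f_k$, it is sequentially continuous. By Lemma~\ref{l:basic}, $U\circ T$ represents a monotone Wold-continuous preference. We have $b_Fa\sim a\prec b$ for every finite $F$, while the net $b_Fa$ converges to $b$. So $A_\precsim(a)$ is not closed.

{\it Necessity in} (b). Let $a\le b$ be as above, and let $\mu$ be a diffuse probability on $J$. Since $0\le a_j<b_j$ on $J$, we may define
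\[
u(x)=\int_J\min\{x_j/b_j,1\}\,d\mu(j).
\]
This function is monotone and concave, and it is sequentially continuous by dominated convergence. Again $u(b_Fa)=u(a)<1=u(b)$ for finite $F$, so $A_\precsim(a)$ is not closed.

(c) If $I$ is countable, $\R^I$ is metrizable and Theorem~\ref{t:seq}(a) applies. For uncountable $I$, see Example~\ref{e:omega}.

(d) Let $I$ be finite and $x\prec z$. Strong order-boundedness and the Archimedean property give $\varepsilon>0$ with $x+\varepsilon\one\prec z$. The points of $X$ dominated by $x+\varepsilon\one$ form a neighborhood of $x$ that misses $A_\succsim(z)$. Lower sections are symmetric. For infinite $I$, see Example~\ref{e:min}.
\end{proof}

\subsection{Convex preferences}

In this subsection $D$ is $\R_+$ or $\R$, and $X=D^I$. For $B\subseteq I$, let $X_B$ be the set of vectors in $X$ that vanish outside $B$.

\begin{lemma}[Hidden monotonicity]\label{l:hidden}
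Let $|I|<\kappa_m$, let $\succsim$ be a convex Wold-continuous preference on $X$, and let $z$ be non-maximal. There is a finite $F\subseteq I$ such that
\[
A_\succsim(w)+X_{I\setminus F}\subseteq A_\succsim(w)\qquad\text{for all }w\precsim z .
\]
\end{lemma}

\begin{proof}
Upper sections are convex and, by Lemma~\ref{l:basic}(b), sequentially closed. If an upper section contains a ray $p+\R_+d$ with $d\in X$, then it contains $q+\R_+d$ for each of its points $q$, because
\begin{equation}\label{ray}
(1-\tfrac1n)q+\tfrac1n(p+ntd)\to q+td\qquad(t\ge0).
\end{equation}
Put $K=A_\succsim(z)$ and $R=\{d\in X:K+\R_+d\subseteq K\}$. The set $R$ is closed under sums and limits of sequences. Hence the family
\[
\mathcal N=\{B\subseteq I:X_B\subseteq R\}
\]
contains $\emptyset$ and is closed under subsets and countable unions.

We claim that there is no infinite sequence of disjoint sets $B_n\notin\mathcal N$. Suppose there is one. Choose $d^n\in X_{B_n}\setminus R$, and fix $x\succ z$. Since the supports are disjoint, $d(c)=\sum_nc_nd^n$ defines a continuous map from the completely metrizable space $\R_+^\N$ into $X$. For $k\ge1$ let
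\[
G_k=\{c\in\R_+^\N:x+d(c)/k\notin K\}.
\]
This set is open, because $K$ is sequentially closed. By \eqref{ray}, $K$ contains no ray in the direction $d^n$. So any $c$ can be moved into $G_k$ by raising only its $n$th coordinate. As $n$ may be arbitrarily large, $G_k$ is dense. Baire's theorem gives $c\in\bigcap_kG_k$. But the Archimedean property gives $t>0$ with $x+td(c)\succ z$, and then convexity gives $x+d(c)/k\in K$ for $k\ge1/t$. This contradiction proves the claim.

Every infinite Boolean algebra has an infinite disjoint sequence of nonzero elements, and such a sequence in $2^I/\mathcal N$ lifts to disjoint sets. So this quotient is finite. If $I\in\mathcal N$, let $F=\emptyset$. Otherwise partition $I$ into finitely many sets $B$ representing its atoms. On the subsets of each $B$, the function equal to $0$ on $\mathcal N$ and to $1$ elsewhere is a countably additive two-valued probability. It cannot be diffuse, since $|B|<\kappa_m$. Hence $B\setminus\{i_B\}\in\mathcal N$ for some $i_B\in B$. Let $F$ consist of these points.

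In either case $X_{I\setminus F}\subseteq R$. If $w\precsim z$, then $A_\succsim(w)\supseteq K$ contains a ray in each direction of $X_{I\setminus F}$, and \eqref{ray} completes the proof.
\end{proof}

\begin{lemma}\label{l:convex}
Suppose that $D=\R_+$ and $|I|<\kappa_r$, or that $D=\R$ and $|I|<\kappa_m$. Then every convex Wold-continuous preference on $X$ is continuous.
\end{lemma}

\begin{proof}
{\it Step 1: truncation.} For non-maximal $z$, let $x\succsim_zy$ mean that $x\succsim y$ or $x\succsim z$. This merges all of $A_\succsim(z)$ into one top indifference class. The result is again a convex Wold-continuous preference, and its upper sections are the sets $A_\succsim(w)$ with $w\precsim z$.

It suffices to prove that every $\succsim_z$ is continuous. Indeed, if $w$ is non-maximal, order denseness gives a non-maximal $z\succ w$, and $\succsim$ and $\succsim_z$ have the same sections at $w$. If $w$ is maximal, its lower section is $X$, and its upper section is the intersection of the upper sections at non-maximal points.

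Replace $\succsim$ by $\succsim_z$. In both cases $|I|<\kappa_m$, so Lemma~\ref{l:hidden} gives a finite $F$ such that
\begin{equation}\label{mono}
x+d\succsim x\qquad\text{for all }x\in X\text{ and }d\in X_{I\setminus F}.
\end{equation}
Write $X=D^F\times Y$, where $Y=D^{I\setminus F}$.

{\it Step 2: slices.} The restriction of $\succsim$ to each slice $\{a\}\times Y$ is continuous. If $D=\R$, then \eqref{mono} puts the whole slice in one indifference class. If $D=\R_+$, the restriction is monotone, convex and Wold-continuous, so Theorem~\ref{t:dom}(b) applies. By Lemma~\ref{l:basic}(c), every section meets every slice in a closed set.

{\it Step 3: the sets $A_\succ(w)$ are open.} Let $(a,y)\succ w$. For $\varepsilon>0$, let $S$ consist of $a$, the points $a+\varepsilon e_i$ for $i\in F$, and the points $a-\varepsilon e_i$ for those $i\in F$ with $a_i$ interior to $D$. By the Archimedean property and convexity, for small $\varepsilon$ we have $S\subseteq D^F$ and $S\times\{y\}\subseteq A_\succ(w)$. Since $S$ is finite, Step 2 gives a neighborhood $V$ of $y$ with $S\times V\subseteq A_\succ(w)$. By convexity, $(\operatorname{conv}S)\times V\subseteq A_\succ(w)$. This set is a neighborhood of $(a,y)$ in $X$.

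{\it Step 4: upper sections are closed.} Suppose a net $(a^\lambda,y^\lambda)\succsim x$ converges to $(a,y)\prec x$. Choose $w$ with $(a,y)\prec w\prec x$. The nonempty open set $A_\succ(w)$ contains a point $(b,v)$ with $b$ interior to $D^F$ in $\R^F$. Fix $t\in(0,1)$ and put
\[
b^\lambda=b+\frac{1-t}{t}(a-a^\lambda).
\]
Then $b^\lambda\to b$, so eventually $(b^\lambda,v)\in A_\succ(w)$. By convexity, eventually
\[
\big((1-t)a+tb,\ (1-t)y^\lambda+tv\big)=(1-t)(a^\lambda,y^\lambda)+t(b^\lambda,v)\succsim w .
\]
These points lie in a single slice. By Step 2, $(1-t)(a,y)+t(b,v)\succsim w$. Now let $t\to0$ along a sequence. Since upper sections are sequentially closed, $(a,y)\succsim w$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:table}]
The first column follows from Theorem~\ref{t:dom}(a). The first two entries of the third column follow from Theorem~\ref{t:dom}(b).

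Consider convex preferences on the cube. For finite $I$, the assertion is the case of a polyhedron in Uyan{\i}k and Khan (2022). Directly: upper sections are closed by Lemma~\ref{l:basic}(b), and if $x\succ w$, then $A_\succ(w)$ contains a short segment from $x$ in each feasible coordinate direction, and hence a neighborhood of $x$. For infinite $I$, see Example~\ref{e:cube}.

Lemma~\ref{l:convex} proves sufficiency in the three remaining cases. On the orthant, necessity follows from Theorem~\ref{t:dom}(b). Finally, let $\mu$ be a diffuse two-valued probability on $I$. Each $x\in\R^I$ is $\mu$-almost everywhere equal to a constant $u(x)$. The function $u$ is linear and monotone. It is sequentially continuous, since a countable union of null sets is null. So its preference is monotone, convex and Wold-continuous. It is not continuous, because $u(\one_F)=0$ for finite $F$ and $u(\one)=1$.
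\end{proof}

\subsection{The remaining postulates and the applications}

\begin{proof}[Proof of Theorem \ref{t:box}]
(a) Mixture-continuity and weak Wold-continuity each imply the Archimedean property (GKU, Theorem 1). So let $\succsim$ be monotone and Archimedean, and suppose that $X_i=\R$ outside a finite set $F$. By Lemma~\ref{l:basic} it is enough to prove sequential continuity.

Let $x^n\to x\prec z$. Put $y_i=\max\{x_i,x^1_i,x^2_i,\dots\}$. The maximum exists by compactness, so $y\in X$. The Archimedean property gives $s\in(0,1)$ with $x'=x+s(y-x)\prec z$. For each $i$ there is $N(i)\ge1$ such that $x^n_i\le x'_i$ for $n\ge N(i)$. This is trivial if $y_i=x_i$, and otherwise it follows from $x_i<x'_i$. Define $w\in X$ by
\[
w_i=x'_i\quad(i\in F),\qquad w_i=x'_i+N(i)(y_i-x'_i)\quad(i\notin F).
\]
A second use of the Archimedean property gives $t\in(0,1)$ with $x''=x'+t(w-x')\prec z$. Let $n\ge1/t$ and $n\ge N(i)$ for all $i\in F$. If $N(i)\le n$, then $x^n_i\le x'_i\le x''_i$. If $N(i)>n$, then $i\notin F$ and $tN(i)>1$, so $x^n_i\le y_i\le x''_i$. Thus $x^n\precsim x''\prec z$ for large $n$, and upper sections are sequentially closed. Lower sections are symmetric.

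Conversely, suppose that infinitely many $X_i$ differ from $\R$. Reflecting $X$ and reversing the preference if necessary, we may assume that $\N\subseteq I$ and that $b_n=\sup X_n$ is finite for $n\in\N$. Choose $a\in X$ with $a_n<b_n$ for all $n$, and put
\[
u(x)=\sup_n\Big(\frac{x_n-a_n}{b_n-a_n}\Big)^+\in[0,1].
\]
On each segment $u$ is finite, convex and lower semicontinuous, and therefore continuous. Its preference is thus monotone, mixture-continuous, weakly Wold-continuous and Archimedean. The points $a+\frac12(b_n-a_n)e_n$ have utility $\frac12$ and converge to $a$, which has utility $0$. By Theorem~\ref{t:seq}(a), the preference is not Wold-continuous.

(b) Assume $\N\subseteq I$, choose $a,b\in X$ with $a_i<b_i$ for all $i$, and define $T$ by \eqref{clip} with $J=\N$. Rank bundles by the lexicographic order of
\[
\Big(\limsup_nT(x)_{2n},\ \limsup_nT(x)_{2n+1}\Big).
\]
This map is onto $[0,1]^2$, so the preference is order dense. It is monotone. Each coordinate line lies in one indifference class, so it is separately continuous and restrictedly solvable. A bundle $x$ with value $(0,1)$ satisfies $x\succ a$. But $(1-t)a+tb$ has value $(t,t)$ and is preferred to $x$ for all $t\in(0,1)$. So the preference is not Archimedean.

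(c) Suppose $x\succ x'$. Fix $a\in X$ and distinct indices $0,1,2,\dots$ in $I$. Choose $t_1,t_2,\dots\in X_0$ such that every $t\in X_0$ satisfies $t\ge t_n$ for some $n$. Unrestricted solvability in coordinate $n$ gives $v^n\sim x$ with $v^n_0=t_n$ and $v^n_i=a_i$ for $i\notin\{0,n\}$. Put $b_n=\max\{a_n,v^n_n\}$ for $n\ge1$, and $b_i=a_i$ for all other $i$. Every point on the coordinate line through $b$ in direction $e_0$ dominates some $v^n$. This line therefore misses the class of $x'$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:wold}]
Combine Theorem~\ref{t:seq}(a), Lemma~\ref{l:util} and Theorem~\ref{t:dom}(a).
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:ca}]
The integral is affine on segments, which gives weak Wold-continuity. The measurable acts form a convex sublattice, so Theorem~\ref{t:seq}(a) applies. If $P$ is countably additive, dominated convergence gives sequential continuity. Otherwise there are events $A_n\downarrow\emptyset$ and $c>0$ with $P(A_n)\ge c$. Then $\one_{A_n}\succsim c\one\succ0$ although $\one_{A_n}\to0$.
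\end{proof}

\begin{proof}[Proof of Proposition \ref{p:anon}]
If $\mu$ is a diffuse probability on $I$, use the utility $\int\min\{x_i,1\}\,d\mu(i)$. If $|I|<\kappa_r$, any preference of the stated kind is continuous by Theorem~\ref{t:table}. Choose $x\succ w\succ y$. There is a finite $F$ such that $x_Fv\succ w\succ y_Fv$ for all $v$. Take a vector that equals $x$ on $F$ and carries a copy of $(y_i)_{i\in F}$ on a set disjoint from $F$. It is strictly better than $w$, and exchanging the two sets makes it strictly worse. This contradicts finite anonymity.
\end{proof}

\section{Examples}

The first two examples rest on one observation.

\begin{lemma}\label{l:bumps}
Let $h,f_1,f_2,\dots$ be continuous real functions on $X$, and suppose the sets $\{f_k>0\}$ are pairwise disjoint. Then $u=h-\sup_kf_k^+$ represents a Wold-continuous preference.
\end{lemma}

\begin{proof}
It suffices to show that $u$ takes all intermediate values along every path $p$. Suppose $\varphi=u\circ p$ omits a value $c$ with $\varphi(0)>c>\varphi(1)$. Since $\varphi$ is upper semicontinuous, there is a largest $s$ with $\varphi(s)\ge c$. Then $s<1$ and $h(p(s))\ge\varphi(s)>c$. For small $\delta>0$ we therefore have $h\circ p>c>\varphi$ on $(s,s+\delta]$. So $p$ maps this interval into the union of the disjoint open sets $\{f_k>0\}$, and by connectedness into one of them. For that $k$, we have $(h-f_k^+)\circ p=\varphi<c$ on $(s,s+\delta]$. By continuity, $\varphi(s)\le(h-f_k^+)(p(s))\le c$, a contradiction.
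\end{proof}

\begin{example}[A convex preference on an infinite cube]\label{e:cube}
Let $X=[0,1]^I$ with $\{1,2,\dots\}\subseteq I$. Put $h=0$ and
\[
f_k(x)=x_k-\tfrac12-\sum_{j=1}^{k-1}x_j .
\]
If $f_k(x)>0$, then $x_k>\frac12$, so $f_l(x)<0$ for all $l>k$. By Lemma~\ref{l:bumps}, the concave function $u=-\sup_kf_k^+$ represents a Wold-continuous preference. It is not continuous, since $e_k\to0$, $u(e_k)=-\frac12$ and $u(0)=0$.
\end{example}

\begin{example}[A monotone convex preference on a strongly order-bounded set]\label{e:min}
Let $\{0,1,2,\dots\}\subseteq I$ and
\[
X=\{x\in\R^I:x_k+x_l\ge2x_0\text{ whenever }1\le k<l\}.
\]
This is a closed convex cone, invariant under the addition of constants. Put $h(x)=x_0$ and $f_k(x)=x_0-x_k$. At each point of $X$ at most one $f_k$ is positive. By Lemma~\ref{l:bumps}, the monotone concave function $u(x)=\min_{k\ge0}x_k$ represents a Wold-continuous preference. Let $x=\one-e_0$. For $n\ge1$ the points $x-2e_n$ lie in $X$ and have utility $-1$. They converge to $x$, which has utility $0$. So the preference is not continuous.
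\end{example}

\begin{example}[A monotone convex preference on a lattice]\label{e:omega}
Let $I$ contain $\omega_1$, the set of countable ordinals, and let $X$ consist of the vectors in $\R^I$ that are nonincreasing on $\omega_1$. This is a closed convex sublattice. Each $x\in X$ is eventually constant on $\omega_1$; let $u(x)$ be its eventual value. The function $u$ is affine and monotone. Any countably many vectors are constant beyond a common countable ordinal, so $u$ is sequentially continuous and its preference is Wold-continuous. But the net $\one_{[0,\alpha)}$, $\alpha<\omega_1$, has utility $0$ and converges to $\one_{\omega_1}$, which has utility $1$. So the preference is not continuous.
\end{example}

\section*{References}
\begingroup\small\parindent=0pt\parskip=4pt

Arrow, K. J., and F. H. Hahn (1971): {\it General Competitive Analysis}. Holden-Day.

Balcar, B., and M. Hu\v sek (2001): ``Sequential continuity and submeasurable cardinals,'' {\it Topology and its Applications}, 111, 49--58.

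Chateauneuf, A., F. Maccheroni, M. Marinacci, and J.-M. Tallon (2005): ``Monotone continuous multiple priors,'' {\it Economic Theory}, 26, 973--982.

Debreu, G. (1954): ``Representation of a preference ordering by a numerical function,'' in {\it Decision Processes}, 159--165. Wiley.

Debreu, G. (1964): ``Continuity properties of Paretian utility,'' {\it International Economic Review}, 5, 285--293.

Diamond, P. A. (1965): ``The evaluation of infinite utility streams,'' {\it Econometrica}, 33, 170--177.

Drapeau, S., and A. Jamneshan (2016): ``Conditional preference orders and their numerical representations,'' {\it Journal of Mathematical Economics}, 63; arXiv:1410.5466.

Fremlin, D. H. (2009): ``Real-valued-measurable cardinals,'' notes, University of Essex.

Ghosh, A., M. A. Khan, and M. Uyan{\i}k (2022): ``Continuity postulates and solvability axioms in economic theory and in mathematical psychology: a consolidation of the theory of individual choice,'' arXiv:2202.08415.

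Ghosh, A., M. A. Khan, and M. Uyan{\i}k (2026): ``On continuity of separately convex preferences and correspondences,'' arXiv:2310.00531, version of December 2026.

Kriegl, A., and P. W. Michor (1997): {\it The Convenient Setting of Global Analysis}. American Mathematical Society.

Mazur, S. (1952): ``On continuous mappings on Cartesian products,'' {\it Fundamenta Mathematicae}, 39, 229--238.

Noble, N. (1970): ``The continuity of functions on Cartesian products,'' {\it Transactions of the American Mathematical Society}, 149, 187--198.

Rosenthal, A. (1955): ``On the continuity of functions of several variables,'' {\it Mathematische Zeitschrift}, 63, 31--38.

Schmeidler, D. (1972): ``Cores of exact games, I,'' {\it Journal of Mathematical Analysis and Applications}, 40, 214--225.

Solovay, R. M. (1971): ``Real-valued measurable cardinals,'' in {\it Axiomatic Set Theory}, Proceedings of Symposia in Pure Mathematics XIII, Part I, 397--428.

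Ulam, S. (1930): ``Zur Masstheorie in der allgemeinen Mengenlehre,'' {\it Fundamenta Mathematicae}, 16, 140--150.

Uspenskij, V. (2021): ``Real-valued measurable cardinals and sequentially continuous homomorphisms,'' arXiv:2108.09839.

Uyan{\i}k, M., and M. A. Khan (2022): ``The continuity postulate in economic theory: a deconstruction and an integration,'' {\it Journal of Mathematical Economics}, 101; arXiv:2108.11736.

Villegas, C. (1964): ``On qualitative probability $\sigma$-algebras,'' {\it Annals of Mathematical Statistics}, 35, 1787--1796.

Willard, S. (1970): {\it General Topology}. Addison-Wesley.

Wold, H. (1943): ``A synthesis of pure demand analysis, I--II,'' {\it Skandinavisk Aktuarietidskrift}, 26.

Yosida, K., and E. Hewitt (1952): ``Finitely additive measures,'' {\it Transactions of the American Mathematical Society}, 72, 46--66.

\endgroup
\end{document}
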